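# Reversing a minimax theorem: when uniqueness of global minima is necessary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove converses of Ricceri's minimax theorem. A typical case reads as follows. Let $S$ be the unit sphere of ${\bf R}^n$, let $Y\subseteq{\bf R}^m$ be open and convex, and let $J:S\times Y\to{\bf R}$ be lower semicontinuous in $S$ and concave in $Y$. Suppose that $m\le 4$ or that $J$ is $C^\infty$. Then the equality
$$\sup_{y\in Y}\inf_{x\in S}\big(J(x,y)+\langle p,x\rangle+\langle q,y\rangle\big)=\inf_{x\in S}\sup_{y\in Y}\big(J(x,y)+\langle p,x\rangle+\langle q,y\rangle\big)$$
holds for all $p\in{\bf R}^n$, $q\in{\bf R}^m$ if and only if, for almost every $p$, the function $J(\cdot,y)+\langle p,\cdot\rangle$ has a unique global minimum for every $y\in Y$. If $m\ge5$ and no smoothness is assumed, these equalities confine the exceptional $y$ to an ${\cal H}^{m-4}$-null set, for almost every $p$. Examples of class $C^2$ show that the exponent $m-4$ is optimal. We also obtain a converse of Polyak's convexity principle for $C^\infty$ submersions.

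## 1. Introduction

We say that the minimax equality holds for $f$ on $X\times Y$ if $\sup_Y\inf_Xf=\inf_X\sup_Yf$. A real function is inf-compact if all its sublevel sets are compact.

The following result is due to Ricceri.

THEOREM 1.A ([10], Theorems 1.1 and 1.2). - *Let $X$ be a topological space and $Y$ a convex subset of a Hausdorff real topological vector space. Suppose that each section $f(\cdot,y)$ of $f:X\times Y\to{\bf R}$ is lower semicontinuous and inf-compact, with exactly one global minimum. Suppose also that the sections $f(x,\cdot)$ are either all concave or all continuous and quasi-concave. Then the minimax equality holds for $f$ on $X\times Y$.*

In [11], Ricceri used it to prove the minimax equality on closed sets lying between a level set and a sublevel set of a function $\Phi$, and on small balls of a Hilbert space. Polyak's principle [9], on the convexity of the image of a small ball under a $C^{1,1}$ submersion between Hilbert spaces, is a close relative of the second result. In [11], uniqueness of global minima takes the place of convexity. We ask whether anything else could take that place.

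For a single function, Theorem 1.A has no converse, as any $f$ independent of $y$ shows. Uniqueness can fail even when the equality survives all linear perturbations. This happens for the complex quadratic problems studied in [2].

We show that a converse does hold for *almost every* perturbation. Let $X$ be a weakly compact set in a separable Banach space, let $Y\subseteq{\bf R}^m$ be open and convex, and let the function be weakly lower semicontinuous in $X$ and concave in $Y$. If $m\le4$, or if the data are finite-dimensional and $C^\infty$, stability of the minimax equality under linear perturbations is equivalent to the convexity of all the sets of global minima, for almost every perturbation (Theorem 2.1). On a level set of a strictly convex function, this is exactly the uniqueness hypothesis of Theorem 1.A. Theorem 2.2 is a parallel result for smooth functions on moving balls. Theorem 2.3 shows that the restriction $m\le4$ is sharp. For $m=11$, it also gives a stable minimax equality on a sphere that cannot be reached from Theorem 1.A even by uniform approximation.

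The closest earlier result known to us is Mosconi's [8]. It characterizes stability under affine perturbations in $y$ alone by a condition on superdifferentials, which places no bound on the number of minima. It is the first step of our proof. For quadratic programs, necessary and sufficient conditions of another kind are given in [13]. Generic uniqueness for one fixed $y$ is classical (see [4]); the difficulty is to treat all $y$ at once. In Lagrangian dynamics, Bernard and Contreras [3] obtained a generic bound on the number of ergodic minimizing measures, valid for all values of an $m$-dimensional parameter. Their bound is $m+1$.

## 2. Results

Unless stated otherwise, $E$ is a separable real Banach space, $X\subseteq E$ is a non-empty weakly compact set with the weak topology, $P\subseteq E^*$ is non-empty and open, and $Y\subseteq{\bf R}^m$ is non-empty, open and convex. The function $J:X\times Y\to{\bf R}$ is lower semicontinuous in $X$ and concave in $Y$. We put
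$$v(p,y)=\min_{x\in X}\big(J(x,y)+p(x)\big)$$
and denote by $M(p,y)$ the set where this minimum is attained. The symbols $\partial v(p,y)$ and $\partial J(x,y)$ stand for superdifferentials with respect to $y$. They are non-empty and convex.

A set of parameters is *negligible* if it is of first category and, when the parameter space is finite-dimensional, also Lebesgue-null. "Almost every" means outside a negligible set. We write ${\cal H}^d$ for Hausdorff measure, ${\cal H}^0$ being the counting measure. The content ${\cal H}^d_\infty(A)$ is the infimum of $\sum r_i^d$ over all countable covers of $A$ by balls of radii $r_i$. It has the same null sets as ${\cal H}^d$.

THEOREM 2.1. - *Consider the following assertions:*

*$(i)$ for all $p\in P$ and $q\in{\bf R}^m$, the minimax equality holds for $J(x,y)+p(x)+\langle q,y\rangle$ on $X\times Y$;*

*$(ii)$ for almost every $p\in P$, the set $M(p,y)$ is convex for every $y\in Y$.*

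*Then $(ii)$ implies $(i)$. The two assertions are equivalent under either of the following conditions:*

*$(a_1)$ $m\le4$;*

*$(a_2)$ $E={\bf R}^n$, $X$ is a countable union of $C^\infty$ submanifolds, and $J$ is the restriction of a $C^\infty$ function on a neighbourhood of $X\times Y$.*

*If $m\ge5$, with no further condition, $(i)$ implies that, for almost every $p\in P$,*
$${\cal H}^{m-4}\big(\{y\in Y: M(p,y)\ \hbox{is not convex}\}\big)=0\ .$$

We need three propositions. The first is elementary.

PROPOSITION 2.1. - *Let $f:X\times Y\to{\bf R}$ be lower semicontinuous in $X$, and continuous and quasi-concave in $Y$. Then the multifunction sending $y$ to the set of global minima of $f(\cdot,y)$ has closed graph.*

PROOF. Let $\gamma<f(x_0,y_0)$. Choose a simplex in $Y$, containing $y_0$ in its interior, whose vertices satisfy $f(x_0,y_i)>\gamma$. These inequalities persist for $x$ near $x_0$, and quasi-concavity extends them to the whole simplex. So $f$ is jointly lower semicontinuous. Since $\inf_Xf$ is upper semicontinuous, the set $\{f-\inf_Xf\le0\}$ is closed. △

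The second uses a density argument known from the borderline case of Sard's theorem (compare [1]).

PROPOSITION 2.2. - *Let $A\subseteq{\bf R}^m$, let $d=\max\{m-4,0\}$, and let $\sigma:A\to{\bf R}^2$ satisfy $|\sigma(u)-\sigma(u')|\le c|u-u'|^2$. Then ${\cal H}^d(\sigma^{-1}(s))=0$ for all $s$ outside a Lebesgue-null set.*

PROOF. We may assume that $m\ge4$ and, extending $\sigma$ by continuity, that $A$ is compact. For a closed ball $B$ of radius $r$, put $\mu(B)=r^{m-4}{\cal L}^2(\sigma(A\cap B))$. Then $\mu(B)\le c_1{\cal L}^m(B)$.

Let $u\in A$ be a density point and fix $k\in{\bf N}$. For small $r$, every point of $B(u,r)$ is within $r/k$ of $A$. Hence each $u'\in A\cap B(u,r)$ is joined to $u$ by $k$ steps in $A$ of length at most $3r/k$, and $|\sigma(u')-\sigma(u)|\le9cr^2/k$. Thus $\mu(B(u,r))=o(r^m)$.

Given $\varepsilon>0$, Vitali's theorem covers almost all of $A$ by disjoint balls of radius at most $1$ with $\mu(B)\le\varepsilon{\cal L}^m(B)$. Cover the rest by balls of total volume at most $\varepsilon$. The resulting cover $\{B_i\}$ satisfies $\sum\mu(B_i)\le c_2\varepsilon$. The function $\sum r_i^{m-4}{\bf 1}_{\sigma(A\cap B_i)}(s)$ dominates ${\cal H}_\infty^{m-4}(\sigma^{-1}(s))$, and its integral is at most $c_2\varepsilon$. Let $\varepsilon\to0$. △

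PROPOSITION 2.3. - *Let $X\subseteq{\bf R}^n$ be a countable union of $C^\infty$ submanifolds, let $\Lambda\subseteq{\bf R}^k$ be open, and let $f(x,y,s)$ be $C^\infty$ near $X\times Y\times\Lambda$. Then almost every $s\in\Lambda$ has the following property. Whenever $y\in Y$ and $x_0,x_1,x_2$ are global minima of $f(\cdot,y,s)$ in $X$ such that*
$$f'_y(x_0,y,s)+f'_y(x_1,y,s)=2f'_y(x_2,y,s)\ ,$$
*the same identity holds with $f'_s$ in place of $f'_y$.*

PROOF. Fix three of the submanifolds, $X_0,X_1,X_2$, not necessarily distinct. On $X_0\times X_1\times X_2\times Y\times\Lambda$, put
$$\Theta=f(x_0,y,s)+f(x_1,y,s)-2f(x_2,y,s)\ .$$
The set $H=\{\Theta=0,\ \Theta'_s\ne0\}$ is a smooth hypersurface. A point at which the property fails lies in $H$, and there the differentials of $\Theta$ in $x_0,x_1,x_2,y$ all vanish. So the tangent space of $H$ at that point projects into $\ker\Theta'_s\neq{\bf R}^k$, and the point is critical for the projection $H\to\Lambda$. By Sard's theorem, the critical values form a null set. This set is $\sigma$-compact, hence also of first category. There are only countably many triples of submanifolds. △

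PROOF OF THEOREM 2.1. The implication $(ii)\to(i)$ is a standard fixed point argument. Fix $q$, and fix $p$ such that all the sets $M(p,y)$ are convex. Let $f$ be the function in $(i)$, and suppose that $\sup_Y\inf_Xf<\gamma<\inf_X\sup_Yf$.

The closed convex hull $C$ of $X$ is weakly compact. It is covered by the open sets $C\setminus\{x\in X:f(x,y)\le\gamma\}$, $y\in Y$. A partition of unity and concavity give a continuous $\tau:C\to Y$ with $f(x,\tau(x))>\gamma$ for all $x\in X$. By Proposition 2.1 and the Kakutani-Fan-Glicksberg theorem [5], some $x$ belongs to $M(p,\tau(x))$. Then $f(x,\tau(x))<\gamma$, a contradiction. So the equality holds for a dense set of $p\in P$. When $p$ is replaced by $p'$, each side changes by at most $\|p-p'\|\sup_X\|x\|$. Hence the equality holds for all $p\in P$.

From now on, assume $(i)$. Call $(p,y)$ *regular* if, whenever $x_i\in M(p,y)$ and $z_i\in\partial J(x_i,y)$ for $i=0,1$, the midpoints $\bar x=(x_0+x_1)/2$ and $\bar z=(z_0+z_1)/2$ satisfy
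$$\bar x\in M(p,y)\ ,\qquad \bar z\in\partial J(\bar x,y)\ .\tag{2.1}$$
In that case the closed set $M(p,y)$ is convex. We shall prove the remaining statements with "$(p,y)$ is regular" in place of "$M(p,y)$ is convex".

*Step 1* (Mosconi [8]). For $p\in P$ and $y\in Y$,
$$\partial v(p,y)=\bigcup_{x\in M(p,y)}\partial J(x,y)\ .\tag{2.2}$$
The inclusion $\supseteq$ is immediate. If $z\in\partial v(p,y)$, then $y$ maximizes $v(p,\cdot)-\langle z,\cdot\rangle$. By $(i)$ with $q=-z$, and by compactness, there is $x\in X$ such that
$$J(x,y')+p(x)-\langle z,y'\rangle\le v(p,y)-\langle z,y\rangle$$
for all $y'\in Y$. Taking $y'=y$ gives $x\in M(p,y)$, and then $z\in\partial J(x,y)$.

*Step 2: the case $(a_2)$.* Let $x_i,z_i$ be as in the definition of regularity. By (2.2), $\bar z\in\partial v(p,y)$, and so $\bar z=J'_y(x_2,y)$ for some $x_2\in M(p,y)$. Apply Proposition 2.3 to $J(x,y)+\langle p,x\rangle$, with $s=p$. Unless $p$ lies in a fixed negligible set, it gives $x_0+x_1=2x_2$. This proves (2.1).

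*Step 3: the basic inequality.* We return to the general case. Fix a closed ball $T\subseteq Y$. For $u\in{\bf R}^m$, put
$$K(x,u)=\max_{y\in T}\Big(J(x,y)+\langle u,y\rangle-\tfrac12|y|^2\Big)\ ,\qquad w(p,u)=\min_{x\in X}\big(K(x,u)+p(x)\big)\ .$$
Let $N(p,u)$ be the set where the last minimum is attained. The function $K$ is lower semicontinuous in $x$ and uniformly Lipschitzian in $u$. Hence $w$ is continuous and $N$ is upper semicontinuous, with non-empty compact values.

We claim that, for $p\in P$,
$$w(p,u)=\max_{y\in T}\Big(v(p,y)+\langle u,y\rangle-\tfrac12|y|^2\Big)\ .\tag{2.3}$$
The inequality $\ge$ is clear. Let $y=\pi(p,u)$ be the unique maximizer on the right. There is $z\in\partial v(p,y)$ with $\langle z+u-y,y'-y\rangle\le0$ for all $y'\in T$. By (2.2), $z\in\partial J(x,y)$ for some $x\in M(p,y)$. The maximum defining $K(x,u)$ is then attained at $y$, which proves (2.3).

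In particular, $w(p,\cdot)$ is convex. Also, $\pi(p,\cdot)$ is a proximal mapping, so it is non-expansive.

On the other hand, $K(x,u)-\frac12|u|^2=\max_{y\in T}(J(x,y)-\frac12|u-y|^2)$ is concave in $u$. Therefore
$$K(x,u')+K(x,2u-u')\le2K(x,u)+|u-u'|^2\ .$$
For $x\in N(p,u)$, this and the convexity of $w(p,\cdot)$ give
$$K(x,u')+p(x)\le2w(p,u)-w(p,2u-u')+|u-u'|^2\le w(p,u')+|u-u'|^2\ .$$
Now let $x'\in N(p',u')$. We have $w(p,u')\le K(x',u')+p(x')$ and $K(x',u')+p'(x')\le K(x,u')+p'(x)$. Combining these inequalities, we obtain
$$(p-p')(x-x')\le|u-u'|^2\tag{2.4}$$
for all $p,p'\in P$, $x\in N(p,u)$ and $x'\in N(p',u')$.

*Step 4.* Put $d=\max\{m-4,0\}$ and $W_p=\{u:N(p,u)\hbox{ is not convex}\}$. We show that ${\cal H}^d(W_p)=0$ for almost every $p\in P$.

We use the following consequence of Fubini's theorem. An $F_\sigma$ subset of $P$ is negligible if it meets every translate of a fixed non-zero finite-dimensional subspace in a null set.

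Fix a countable set $D\subseteq E^*$ separating the points of $E$. Let $k\in\{1,2\}$, let $l=(l_1,\dots,l_k)$ consist of linearly independent elements of $D$, and let $B\subseteq{\bf R}^k$ be a closed ball with rational centre and rational radius $\rho>0$. The set
$$Z=Z(l,B)=\{(p,u)\in P\times{\bf R}^m:B\subseteq{\rm conv}\,l(N(p,u))\}$$
is closed in $P\times{\bf R}^m$, and there are countably many such sets. Write $s\cdot l=\sum s_il_i$, and suppose that $(p+s\cdot l,u)$ and $(p+s'\cdot l,u')$ lie in $Z$. By (2.4), $\langle s-s',\zeta-\zeta'\rangle\le|u-u'|^2$ for all $\zeta,\zeta'\in B$. Hence
$$2\rho|s-s'|\le|u-u'|^2\ .\tag{2.5}$$

First let $k=2$, and put $Z_p=\{u:(p,u)\in Z\}$. For $j\in{\bf N}$, the condition ${\cal H}^d_\infty(Z_p\cap\{|u|\le j\})<1/j$ is open in $p$, because a cover by open balls remains a cover for nearby $p$. So $\{p:{\cal H}^d(Z_p)>0\}$ is an $F_\sigma$ set. On each plane $\{p+s\cdot l:s\in{\bf R}^2\}$, (2.5) makes $s$ a function of $u$ to which Proposition 2.2 applies. Hence this $F_\sigma$ set is negligible.

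If $N(p,u)$ is not contained in a line, then $(p,u)$ belongs to some $Z(l,B)$ with $k=2$. Thus, for almost every $p$, such points $u$ form an ${\cal H}^d$-null set.

Next, suppose that $p_0\in P$ and that $N(p_0,u_0)$ is contained in a line but is not convex. Choose $l\in D$ non-constant on that line. Choose an interval $B$ with rational end-points, disjoint from $l(N(p_0,u_0))$, and points $x_\pm\in N(p_0,u_0)$ such that
$$l(x_-)<\min B<\max B<l(x_+)\ .$$
By upper semicontinuity, there is $\delta>0$ such that $p_0+sl\in P$ and $l(N(p_0+sl,u))\cap B=\emptyset$ whenever $|s|\le\delta$ and $|u-u_0|\le\delta$. Apply (2.4) with $x'=x_-$ and with $x'=x_+$. For all $u$ in a smaller open ball $U$ around $u_0$, it shows that $l(N(p_0+\delta l,u))$ lies to the left of $B$ and $l(N(p_0-\delta l,u))$ lies to its right.

Fix $u\in U$. The values $s\in[-\delta,\delta]$ for which $l(N(p_0+sl,u))$ has a point to the left of $B$ form a non-empty closed set. The same is true for the right. These two sets cover $[-\delta,\delta]$, so they have a common point $s(u)$, and $(p_0+s(u)l,u)\in Z(l,B)$.

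By (2.5), the function $s$ has zero derivative throughout $U$. Also $s(u_0)=0$, since $(p_0,u_0)\in Z(l,B)$. Hence $s=0$ on $U$, and $(p_0,u)\in Z(l,B)$ for some $u\in{\bf Q}^m$.

For fixed $l,B,u$, the set $\{p:(p,u)\in Z(l,B)\}$ is closed in $P$. By (2.5), it meets each line parallel to $l$ at most once. So $p_0$ lies in a fixed countable union of negligible sets. This completes Step 4.

*Step 5.* Let $p\in P$ and $y\in{\rm int}(T)\setminus\pi(p,W_p)$. We show that $(p,y)$ is regular.

Take $x_i,z_i$ as in the definition, and put $u_i=y-z_i$ and $\bar u=y-\bar z$. Since $z_0,z_1,\bar z\in\partial v(p,y)$, the mapping $\pi(p,\cdot)$ takes the value $y$ at $u_0$, $u_1$ and $\bar u$. So (2.3) gives
$$w(p,u_0)+w(p,u_1)=2w(p,\bar u)\ .$$
The maximum defining $K(x_i,u_i)$ is attained at $y$, so $x_i\in N(p,u_i)$. Moreover, $N(p,\bar u)$ is convex, by the choice of $y$.

Let $l\in E^*$, let $t>0$ be so small that $p+tl\in P$, and let $\xi_t\in N(p+tl,\bar u)$. By the convexity of $w(p+tl,\cdot)$,
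$$2w(p,\bar u)+2t\,l(\xi_t)\le2w(p+tl,\bar u)\le w(p+tl,u_0)+w(p+tl,u_1)\le2w(p,\bar u)+2t\,l(\bar x)\ .$$
Letting $t\to0$, we get $\min_{N(p,\bar u)}l\le l(\bar x)$. Since $l$ is arbitrary, the Hahn-Banach theorem gives $\bar x\in N(p,\bar u)$. Consequently,
$$w(p,\bar u)=K(\bar x,\bar u)+p(\bar x)\ge J(\bar x,y)+p(\bar x)+\langle\bar u,y\rangle-\tfrac12|y|^2\ge w(p,\bar u)\ ,$$
where the last inequality follows from (2.3). So equality holds throughout. Thus $\bar x\in M(p,y)$, and the maximum defining $K(\bar x,\bar u)$ is attained at the interior point $y$. The latter means that $\bar z\in\partial J(\bar x,y)$, and (2.1) is proved.

Since $\pi(p,\cdot)$ is non-expansive, Step 4 shows that $\pi(p,W_p)$ is ${\cal H}^d$-null for almost every $p$. When $m\le4$, this means that it is empty. Finally, $Y$ is covered by the interiors of countably many balls $T$. △

REMARK 2.1. - Let $X$ be the unit circle. For $J(x,y)=\langle x,y\rangle$ and $Y={\bf R}^2$, every $p$ admits a $y$ for which $M(p,y)$ is the whole circle. So $(ii)$ is a real restriction. For $J(x,y)=yx_1^2$ and $Y=]-\infty,0[$, the minimum is unique when $p_1\ne0$, but not when $p=0$. So "almost every" cannot be replaced by "every".

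We turn to the consequences of Theorem 2.1. The first is the converse of Theorem 1.A on the non-convex sets considered in [11].

COROLLARY 2.1. - *Assume $(a_1)$ or $(a_2)$. Let $\Phi$ be strictly convex on a convex set containing $X$, and let $r\in{\bf R}$. Suppose that $M(p,y)\subseteq\Phi^{-1}(r)$ for all $p\in P$ and $y\in Y$, which is automatic if $X\subseteq\Phi^{-1}(r)$. Then $(i)$ holds if and only if, for almost every $p\in P$, the function $J(\cdot,y)+p(\cdot)$ has a unique global minimum for every $y\in Y$.*

PROOF. A non-empty convex subset of $\Phi^{-1}(r)$ is a singleton. △

The next corollary concerns the uniqueness assumption made in Theorem 2.1 of [11].

COROLLARY 2.2. - *Let $X$ be convex, let $\Phi:X\to{\bf R}$ be weakly lower semicontinuous and strictly convex, and let $I\subseteq]0,+\infty[$ be a non-empty open interval. Assume that $m\le3$, or that $(a_2)$ holds and $\Phi$ is $C^\infty$ near $X$. Then the following assertions are equivalent:*

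*$(b_1)$ for all $p\in P$, $q\in{\bf R}^m$ and $r\in{\bf R}$, the minimax equality holds on $X\times(Y\times I)$ for*
$$J(x,y)+p(x)+\langle q,y\rangle+\lambda(\Phi(x)-r)\ ;$$

*$(b_2)$ for almost every $p\in P$, the function $J(\cdot,y)+\lambda\Phi(\cdot)+p(\cdot)$ has a unique global minimum for every $(y,\lambda)\in Y\times I$.*

PROOF. Apply Theorem 2.1 to $J(x,y)+\lambda\Phi(x)$, with $Y\times I$ in place of $Y$. It gives $(b_2)\to(b_1)$. Under $(b_1)$, its proof shows that, for almost every $p$, all the pairs $(p,(y,\lambda))$ are regular. The $\lambda$-component of any supergradient at $x$ is $\Phi(x)$. So, for two global minima $x_0,x_1$, (2.1) gives $2\Phi(\bar x)=\Phi(x_0)+\Phi(x_1)$. Hence $x_0=x_1$. △

We now keep the function fixed in $x$ and move the set instead. Let $\Omega\subseteq{\bf R}^n$ be open, and let $\Lambda\subseteq{\bf R}^n\times]0,+\infty[$ be a non-empty open set of pairs $(\xi,r)$ such that the closed ball $B(\xi,r)$ lies in $\Omega$. In contrast with Corollary 2.4 of [11], the radii need not be small.

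THEOREM 2.2. - *Let $J:\Omega\times Y\to{\bf R}$ be $C^\infty$ and concave in $Y$, with $J'_x\ne0$ everywhere. Then the following assertions are equivalent:*

*$(c_1)$ for all $(\xi,r)\in\Lambda$ and $q\in{\bf R}^m$, the minimax equality holds for $J(x,y)+\langle q,y\rangle$ on $B(\xi,r)\times Y$;*

*$(c_2)$ the same holds with $B(\xi,r)$ replaced by any set $S$ such that $\partial B(\xi,r)\subseteq S\subseteq B(\xi,r)$;*

*$(c_3)$ for almost every $(\xi,r)\in\Lambda$, the function $J(\cdot,y)$ has a unique global minimum in $B(\xi,r)$ for every $y\in Y$.*

PROOF. Assume $(c_1)$. Let $X$ be the closed unit ball, and put $s=(\xi,r)$ and $f(x,y,s)=J(\xi+rx,y)$. At a global minimum $x$ of $f(\cdot,y,s)$, we have $|x|=1$ and $J'_x(\xi+rx,y)=-\mu x$ for some $\mu>0$. Hence $f'_s=-\mu(x,1)$.

Let $x_0,x_1$ be two global minima. The argument of Step 1 provides a global minimum $x_2$ at which $f'_y$ is the mean of its values at $x_0$ and $x_1$. Unless $s$ lies in a fixed negligible set, Proposition 2.3 then gives
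$$\mu_0x_0+\mu_1x_1=2\mu_2x_2\ ,\qquad\mu_0+\mu_1=2\mu_2\ .$$
The three points lie on the unit sphere, so $x_0=x_1$. This proves $(c_3)$.

Assume $(c_3)$, fix $q$, and put $g(x,y)=J(x,y)+\langle q,y\rangle$. Let $T\subseteq Y$ be compact and convex. By Theorem 1.A, the minimax equality holds for $g$ on $\partial B(\xi,r)\times T$ for almost every $(\xi,r)$. By continuity, it holds for all $(\xi,r)\in\Lambda$.

Fix such a ball $B$. If $\gamma>\sup_Y\inf_{\partial B}g$, the compact sets $\{x\in\partial B:\max_Tg(x,\cdot)\le\gamma\}$, as $T$ varies, have the finite intersection property. So the equality holds on $\partial B\times Y$. Since all global minima in $B$ lie on $\partial B$,
$$\sup_Y\inf_Sg=\sup_Y\inf_{\partial B}g=\inf_{\partial B}\sup_Yg\ge\inf_S\sup_Yg\ .$$
This proves $(c_2)$, which contains $(c_1)$. △

From Theorem 2.2 we get a converse of Polyak's principle.

COROLLARY 2.3. - *Let $F:\Omega\to{\bf R}^m$ be $C^\infty$, with $F'$ surjective everywhere. Then $F(B(\xi,r))$ is convex for all $(\xi,r)\in\Lambda$ if and only if, for almost every $(\xi,r)\in\Lambda$, each function $\langle y,F(\cdot)\rangle$ with $y\ne0$ has a unique global minimum in $B(\xi,r)$.*

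PROOF. Suppose that the images are convex. By the classical minimax theorem for bilinear functions, $(c_1)$ holds for $J(x,y)=\langle y,F(x)\rangle$ on each of the $2m$ half-spaces $Y=\{\pm y_i>0\}$. Theorem 2.2 gives the uniqueness.

Conversely, let $B$ be a ball with the uniqueness property. The minimum point $x(y)$ is continuous on the sphere $|y|=1$. If $z$ is interior to ${\rm conv}\,F(B)$, then $\langle y,F(x(y))-z\rangle<0$. So $y\mapsto F(x(y))-z$ is not null-homotopic in ${\bf R}^m\setminus\{0\}$. Since $B$ is contractible, $z\in F(B)$. As $F(B)$ is compact with non-empty interior, it is convex. The images of the remaining balls are Hausdorff limits of convex sets. △

Our last result shows that Theorem 2.1 is sharp. Its proof adapts the self-similar mappings of Kaufman [7]. The use of suspensions in such constructions comes from [14] and [6].

THEOREM 2.3. - *Let $X$ be the unit sphere of ${\bf R}^n$, and let $Y={\bf R}^m$ and $P={\bf R}^n$.*

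*$(d_1)$ Let $n=2$, $m\ge5$ and $0<d<m-4$. There is a $C^2$ function $J$, concave in $Y$ and satisfying $(i)$, such that, for every $p\in[-1,1]^2$, the set of $y$ for which $M(p,y)$ is not a singleton has Hausdorff dimension at least $d$.*

*$(d_2)$ Let $n=5$ and $m=11$. There is a $C^2$ function $J$, concave in $Y$ and satisfying $(i)$, such that no function $f$ with $\sup_{X\times Y}|f-J|\le\frac14$ satisfies the hypotheses of Theorem 1.A.*

PROOF. *The function $J$.* Suppose that $\varphi:{\bf R}^m\to{\bf R}^n$ is $C^2$ and bounded, with bounded first and second derivatives, and that
$$\min_i|\nabla\varphi_i(y)|=0\quad\hbox{for all }y\in{\bf R}^m\ .\tag{2.6}$$
Choose smooth functions $h_i:{\bf R}^m\to[0,\frac14]$, with bounded second derivatives, such that $h_i$ vanishes exactly where $\nabla\varphi_i$ does. Put
$$J(x,y)=\sum_{i=1}^nh_i(y)x_i^2-\langle\varphi(y),x\rangle-C|y|^2\ ,$$
where $C>0$ is so large that $J(x,\cdot)$ is concave for $|x|=1$.

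Fix $p$ and $y$. Let $I=\{i:h_i(y)=0\}$, which is non-empty by (2.6), and let $\beta=\varphi(y)-p$. Minimize $J(x,y)+\langle p,x\rangle$ first over the coordinates with index in $I$. Up to a constant, there remains
$$\sum_{i\notin I}\big(h_i(y)x_i^2-\beta_ix_i\big)-\Big(\sum_{i\in I}\beta_i^2\Big)^{1/2}\Big(1-\sum_{i\notin I}x_i^2\Big)^{1/2}\ ,$$
a strictly convex function of the other coordinates on their unit ball. So all points of $M(p,y)$ have the same coordinates $x_i$ for $i\notin I$. For $i\in I$, we have $\nabla h_i(y)=\nabla\varphi_i(y)=0$. Hence $J'_y(\cdot,y)$ is constant on $M(p,y)$. By Danskin's formula, $v(p,\cdot)$ is differentiable, with this constant as its gradient at $y$.

For each $q$, the function $v(p,\cdot)+\langle q,\cdot\rangle$ attains its maximum at some $y^*$. Any $x^*\in M(p,y^*)$ then satisfies $J'_y(x^*,y^*)+q=0$, so $(x^*,y^*)$ is a saddle point. Thus $(i)$ holds. Notice also that, if $\varphi(y)=p$, then $M(p,y)$ contains $\pm e_i$ for each $i\in I$.

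*The mapping $\varphi$.* Let $\ell$ be a large integer and $\rho=2\ell^{-1/2}$. Divide $Q=[-1,1]^n$ into $\ell^n$ equal cubes, and let $\Gamma$ be the union of their boundaries. So $\Gamma$ consists of the points of $Q$ having some coordinate equal to a grid value $-1+2i/\ell$.

The open unit ball of ${\bf R}^m$ contains at least $\kappa\ell^{m/2}$ disjoint closed balls of radius $\rho$, where $\kappa>0$ depends only on $m$. Put $k=\lfloor\kappa\ell^{m/2-2}\rfloor$ in case $(d_1)$, and $k=1$ in case $(d_2)$. In both cases we can select $k\ell^n$ of these balls, $B_j=B(y_j,\rho)$. Assign to each $B_j$ one of the small cubes, $c_j+Q/\ell$, using each cube $k$ times.

Next, choose $\alpha:S^{m-1}\to\partial Q$, smooth as a mapping into ${\bf R}^n$. In case $(d_1)$, let $\alpha$ be constant. In case $(d_2)$, let it represent a non-zero suspension class in $\pi_{10}(\partial Q)\cong\pi_{10}(S^4)$. Such a class exists because $\pi_9(S^3)={\bf Z}/3$ and the suspension $\pi_9(S^3)\to\pi_{10}(S^4)$ is injective [12]. A smooth representative is obtained by the smoothing described below, with $\ell=1$. Extend $\alpha$ by $\alpha(y)=\alpha(y/|y|)$, and put $\alpha_j(y)=c_j+\alpha(y-y_j)/\ell$.

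We claim that there is a smooth mapping $\psi$ on ${\bf R}^m\setminus\bigcup_j\{y_j\}$, with values in $\Gamma$, which equals $\alpha$ for $|y|\ge1$ and equals $\alpha_j$ on $B_j\setminus\{y_j\}$.

First we find a continuous $\Gamma$-valued mapping $\psi_0$ that agrees with $\alpha$ and the $\alpha_j$ on neighbourhoods of these sets. In case $(d_1)$, it exists because $\Gamma$ is path connected. In case $(d_2)$, $\Gamma$ is $3$-connected. By the Hurewicz theorem, the class of $\partial Q$ in $\pi_4(\Gamma)$ is the sum of the classes of the boundaries of the small cubes. Precomposition with a suspension is additive, so $[\alpha]=\sum_j[\alpha_j]$ in $\pi_{10}(\Gamma)$. This is precisely the condition for extending the boundary data over the ball with holes.

Fix a small $\varepsilon>0$. Approximate $\psi_0$ within $\varepsilon$ by a smooth $\psi_1$ that coincides with $\psi_0$ on an open neighbourhood $O$ of the prescribed sets. Let $\theta:{\bf R}\to[-1,1]$ be smooth and equal to $g$ on $[g-\varepsilon,g+\varepsilon]$ for each grid value $g$. Let $\psi_2$ be obtained by applying $\theta$ to each coordinate of $\psi_1$. Then $\psi_2$ takes its values in $\Gamma$. At each point of $O$, the values of $\psi_1$ and $\psi_2$ lie in $Q$ and share a coordinate equal to a grid value. So we can take $\psi=\chi\psi_1+(1-\chi)\psi_2$, where $\chi$ is a smooth cut-off supported in $O$ and equal to $1$ on the prescribed sets. This proves the claim.

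The domain of $\psi$ is covered by finitely many closed sets, on each of which one coordinate of $\psi$ is constant. The union of their interiors is dense. Hence $\min_i|\nabla\psi_i|=0$ everywhere.

Let ${\cal F}$ be the set of $C^2$ mappings ${\bf R}^m\to{\bf R}^n$ equal to $\alpha$ for $|y|\ge1$. It is complete for the $C^2$ distance. For $\varphi\in{\cal F}$, define
$$({\cal T}\varphi)(y)=c_j+\frac1\ell\,\varphi\Big(\frac{y-y_j}\rho\Big)\quad\hbox{if }y\in B_j\ ,\qquad({\cal T}\varphi)(y)=\psi(y)\quad\hbox{otherwise}\ .$$
On $\partial B_j$, both expressions agree with $\alpha_j$ up to second order, so ${\cal T}\varphi\in{\cal F}$. Moreover, ${\cal T}$ is a contraction with constant $1/(\ell\rho^2)=\frac14$. Let $\varphi$ be its fixed point. The finite number $\nu=\sup_y\min_i|\nabla\varphi_i(y)|$ satisfies $\nu\le\nu/(\ell\rho)$, so $\nu=0$. Thus (2.6) holds, and we define $J$ as above.

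*Conclusion for $(d_1)$.* Write $p\in Q$ as $\sum_{t\ge1}\ell^{1-t}c^{(t)}$, where each $c^{(t)}$ is the centre of a small cube. For each $t$, there are $k$ indices $j_t$ with $c_{j_t}=c^{(t)}$. Iterating $\varphi={\cal T}\varphi$ shows that every point $y=\sum_{t\ge1}\rho^{t-1}y_{j_t}$ satisfies $\varphi(y)=p$. So $M(p,y)$ is not a singleton.

These points form a Cantor set. At level $t$, it has $k^t$ pieces, of diameter at most $2\rho^t$, at mutual distances at least a fixed multiple of $\rho^t$. By the mass distribution principle, its dimension is at least $\log k/\log(1/\rho)$. This tends to $m-4$ as $\ell\to\infty$.

*Conclusion for $(d_2)$.* Suppose that such an $f$ exists. By Proposition 2.1, the global minimum $x(y)$ of $f(\cdot,y)$ is a continuous function of $y\in{\bf R}^{11}$. For $|y|=1$, we have $\varphi(y)=\alpha(y)$ and $|\alpha(y)|\ge1$. Therefore
$$-\langle\alpha(y),x(y)\rangle-C\le J(x(y),y)\le\min_XJ(\cdot,y)+\tfrac12\le-C-\tfrac14\ .$$
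So $\langle\alpha(y),x(y)\rangle>0$ on $S^{10}$, and $\alpha$ is homotopic in ${\bf R}^5\setminus\{0\}$ to the restriction of $x(\cdot)$ to $S^{10}$. That restriction extends over the unit ball. Hence $\alpha$ is null-homotopic, contrary to its choice. △

REMARK 2.2. - On a Euclidean sphere, if $m\le4$ or $J$ is $C^\infty$, Corollary 2.1 shows that every $J$ satisfying $(i)$ with $0\in P$ is a uniform limit of functions to which Theorem 1.A applies. By $(d_2)$, this fails for $C^2$ functions when $m=11$. We do not know whether it can fail for $5\le m\le10$.
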